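# Bid Capping and the Complexity of Budget Management in Auction Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad platforms keep advertisers within budget by pacing, which scales their bids, or by throttling, which drops their bids at random. For both methods, approximate equilibria are easy to find in first-price auctions and PPAD-hard to find in second-price auctions. We determine how far this pattern extends. We consider every method in which a buyer has one control that transforms each of her bids separately, moves it monotonically and continuously in distribution from zero to its full amount, and randomizes independently of other buyers.

For single-item second-price auctions, we prove a dichotomy with exactly one tractable case: *bid capping*, in which each buyer truncates her bids at a level of her own. An exact capping equilibrium can be computed in polynomial time, and its caps are unique when positive bids are distinct and budgets are generic. For every other method in the class, finding an approximate equilibrium is PPAD-hard at a constant precision that depends on the method. For first-price auctions, in contrast, any mixture of these methods reaches an approximate equilibrium, with near-ties treated as ties, after polynomially many single-buyer updates.

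## 1 Introduction

An advertising campaign takes part in a very large number of auctions and pays for all of them from one budget. Platforms therefore place a controller between the advertiser and the auctions. The controller watches her expenditure and adjusts a parameter that determines how aggressively she bids. Her expenditure also depends on her competitors' parameters, so the controllers can come to rest only at an equilibrium of the whole market.

Two kinds of controllers have been studied in depth. *Pacing* multiplies all of a buyer's bids by one factor. *Throttling* submits each bid with some probability. Chen, Kroer and Kumar (2021) found that the two have the same computational behavior: both are tractable in first-price auctions and PPAD-hard in second-price auctions. They noted that the proofs have little in common. They asked whether combining the methods helps in second-price auctions, and whether first-price tractability extends to other methods.

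These questions matter to a platform that wants to keep second-price auctions. If the auction causes the hardness, no controller will remove it. If the controllers cause it, the platform should know which ones to use instead. We settle this for a broad class of one-parameter controllers.

### 1.1 Main Contributions

We define a *method* as a rule that turns a nominal bid $b$ and a control $t\in[0,1]$ into a random bid in $[0,b]$. As $t$ increases, the bid must move from $0$ to $b$ monotonically and continuously in distribution. Buyers randomize independently. We assume no smoothness and no relation between the treatment of different nominal bids. Throughout, each auction sells one item, budgets hold in expectation, and tie-breaking is part of the equilibrium. Approximate equilibria may treat near-ties as ties.

**First-price Auctions:** Simple ascending dynamics reach a $\delta$-approximate equilibrium even when every buyer uses a different method (Theorem 4). The number of updates is polynomial in the input size and $1/\delta$. Each update is a monotone one-dimensional search by one buyer.

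**Second-price Auctions:** Our main result is a dichotomy. Call a method *capping* if it submits $\min\{b,c\}$, where the cap $c$ depends only on the control.

- For every method other than capping, there is a constant $\delta>0$ for which finding a $\delta$-approximate equilibrium is PPAD-hard, even with three bids per good (Theorem 5). This covers every monotone, continuous one-parameter combination of pacing and throttling, and arbitrarily small perturbations of capping within the class.
- For capping, an exact rational equilibrium can be computed in polynomial time (Theorem 12). The caps are unique for distinct positive bids and generic budgets (Theorem 13). Buyers who see only their own expenditure and a common rising ceiling reach an approximate equilibrium in polynomially many updates (Theorem 14).

Thus, unless PPAD has polynomial-time algorithms, capping is the only method in the class whose second-price equilibria can be approximated efficiently to every fixed precision.

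**Price of Anarchy:** The known factor-2 guarantee for liquid welfare holds at exact equilibria of every method, including capping (Theorem 15).

### 1.2 Comparison of Capping, Pacing and Throttling

| Method | Rational equilibrium | Multiplicity | Complexity |
|---|---|---|---|
| Pacing | Always | Possible | PPAD-complete (approximate) |
| Throttling | Not always | Possible | PPAD-complete (approximate) |
| Capping | Always | Unique caps for distinct bids and generic budgets | Polynomial time (exact) |
| Any method except capping | — | — | PPAD-hard (approximate) |

*Table 1: Second-price auctions. The first two rows are from Conitzer et al. (2022b) and Chen, Kroer and Kumar (2021, 2024). The last two are proved here.*

The cap applies to the bid per impression. If nominal bids are a bid per click times a click-through rate, then capping the bid per click is just pacing.

Capping has an economic cost. A capped buyer obtains the cheapest impressions among those priced below her nominal bids. This suits an advertiser who wants many impressions. It is generally not a best response for a quasi-linear buyer, as pacing is, and it does not give the representative sample that throttling gives.

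### 1.3 Additional Related Work

Balseiro et al. (2017) compare the equilibria of several budget-management methods in terms of revenue and utility. For first-price pacing, Borgs et al. (2007) give convergent dynamics and Conitzer et al. (2022a) give a convex program. Afiouni and Kroer (2026a) extend this theory to other mechanisms while keeping pacing as the method. Our first-price dynamics combine the bid perturbations of Borgs et al. with the ascending updates of Chen, Kroer and Kumar (2021).

The earlier second-price hardness results that we know of concern pacing or throttling specifically. For pacing, Chen, Kroer and Kumar (2024) prove PPAD-completeness, and Chen and Li (2025) obtain constant precision. Liu (2026) proves hardness for both methods at every precision below one. For those two methods his constants are stronger than ours. Exact throttling is FIXP-complete (Shimizu 2026; Huang, Liu and Yan 2026). Afiouni and Kroer (2026b) recover convergence of second-price pacing by restricting the market, whereas our algorithms for capping apply to all markets.

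Our reduction follows Chen, Kroer and Kumar (2021) in starting from threshold games, and it uses price-setting and blocking goods as the earlier reductions do. Liu (2026) identifies backward payments as a central obstacle and controls them for pacing. Our main technical step, Lemma 10, controls them for an arbitrary method.

Capping generalizes placing one common bid on all goods, as studied for a single advertiser by Feldman et al. (2007). Our exact algorithm freezes tight sets in a flow network, a technique of Megiddo (1974) and Devanur et al. (2008). It also resembles the ascending auction with budgets of Nisan et al. (2009).

## 2 Model

There are $n\ge2$ buyers and $m$ goods. Good $j$ arrives with probability $d_j>0$, which we call its *weight*. Buyer $i$ has a budget $B_i>0$ and a *nominal bid* $b_{ij}\ge0$ on each good. All these numbers are rational. Scaling all weights and budgets together changes nothing, so our constructions use weights that need not sum to one.

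**Definition 1 (Method).** A method assigns a random bid $X(b,t)\in[0,b]$ to every rational $b\ge0$ and control $t\in[0,1]$. For each $b$:

1. $X(b,0)=0$ and $X(b,1)=b$.
2. $\Pr[X(b,t)\le z]$ is nonincreasing in $t$ for every $z$.
3. $X(b,t)$ is continuous in distribution as a function of $t$.

A buyer with control $t_i$ submits a bid distributed as $X(b_{ij},t_i)$ on good $j$. Different buyers' bids are independent, and a zero bid represents abstention.

Pacing is $X=tb$, and throttling is $X=b\cdot\mathrm{Bernoulli}(t)$. With suitable monotone continuous parameters, the definition also includes:

- hybrids, $X=\alpha(t)b\cdot\mathrm{Bernoulli}(\theta(t))$;
- bid-dependent throttling, $X=b\cdot\mathrm{Bernoulli}(\theta(b,t))$;
- additive shading, $X=(b-\lambda(t))^+$.

A method is *capping* if $X(b,t)=\min\{b,c(t)\}$ almost surely for some $c:[0,1]\to[0,\infty]$. In that case we use the cap itself as the control, with $c=\infty$ in the role of $t=1$.

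An *allocation rule* selects a winner of each good from the realized bids, possibly at random. The winner pays the highest bid in a first-price auction and the second-highest bid in a second-price auction. Let $s_i$ be buyer $i$'s expected payment, summed over the goods with their weights.

**Definition 2 (Approximate Equilibrium).** For $\delta\in[0,1)$, controls $t$ and an allocation rule form a $\delta$-approximate equilibrium if:

- (a) every winning bid is at least $1-\delta$ times the highest bid;
- (b) $s_i\le B_i$ for all $i$;
- (c) $s_i<(1-\delta)B_i$ implies $t_i\ge1-\delta$.

The equilibrium is *exact* if $\delta=0$.

Conditions (b) and (c) are those of throttling equilibria. Condition (a) is the relaxation used for pacing by Chen, Kroer and Kumar (2024).

### 2.1 Rounded Auctions

Ties can make payments discontinuous. For our dynamics we remove this problem by rounding.

Fix $\delta\in(0,1)$ and let $\rho=1+\delta/(4n)$. Independently round each positive bid to one of the two adjacent powers of $\rho$, preserving its mean. The highest rounded bid wins, with ties broken lexicographically. This rule satisfies (a), since $\rho^{-2}\ge1-\delta$.

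Let $\hat s_i$ be buyer $i$'s expected payment when prices are also computed from the rounded bids. Rounding changes every order statistic by a factor of at most $\rho$, so
$$\hat s_i/\rho\le s_i\le\rho\,\hat s_i. \tag{1}$$
The expected rounded payment is a continuous function of the unrounded bids. (At a zero bid, use that a buyer pays at most her own rounded bid.) It is also nondecreasing in her own bid. Hence $\hat s_i$ is continuous in $t$ and nondecreasing in $t_i$.

Approximate equilibria therefore always exist. Apply Brouwer's theorem to the map that adds $(1-\delta/2)B_i-\hat s_i(t)$ to each $t_i$ and projects onto $[0,1]$. At a fixed point, $\hat s_i\le(1-\delta/2)B_i$, with equality unless $t_i=1$. By (1), this gives Definition 2 with room to spare, so the controls can be taken rational.

Call buyer $i$ *satisfied* if $\hat s_i\ge(1-3\delta/4)B_i$. By (1), a satisfied buyer has $s_i\ge(1-\delta)B_i$. In a *raise*, one unsatisfied buyer increases her control until either $\hat s_i=(1-\delta/2)B_i$ or the control reaches its permitted maximum. In the first case the raise is *full*.

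Let $\bar b=\max_{ij}b_{ij}$, which we assume positive, and let $L=\log\big(2+\bar b/(\delta\min_iB_i)\big)$.

**Lemma 3.** In either auction format, any sequence of raises contains $O(n^2mL^2/\delta^2)$ full raises.

**Proof.** Fix buyer $i$ and put $\tau=\delta B_i/32$. Let $\Lambda$ be the set of powers of $\rho$ in $[\tau,\rho\bar b]$, so $|\Lambda|=O(nL/\delta)$. For $g\in\Lambda$, let $Q_{jg}$ be the probability that her rounded bid on $j$ is at least $g$. It depends only on $t_i$ and never decreases.

Her expected rounded payment on a good is a nondecreasing function of her rounded bid, and is at most that bid. Writing this function as a sum of increments gives
$$\hat s_i=e+\sum_jd_j\sum_{g\in\Lambda}\omega_{jg}Q_{jg},\qquad 0\le e\le\tau,\quad \omega_{jg}\ge0,\quad\sum_g\omega_{jg}\le2\bar b.$$
Here $e$ accounts for rounded bids below $\tau$, and the $\omega_{jg}$ depend only on the other controls.

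Suppose that no quantity $Q_{jg}+\tau/\bar b$ grows by a factor of more than $1+\delta/8$ during one of her raises. Then her new payment is at most
$$(1+\delta/8)\big((1-3\delta/4)B_i+2\tau\big)+\tau<(1-\delta/2)B_i,$$
so the raise is not full. Each of these $m|\Lambda|$ quantities lies in $[\tau/\bar b,\,1+\tau/\bar b]$ and can grow by that factor $O(L/\delta)$ times. Summing over buyers gives the bound. ∎

## 3 Budget Management in First-price Auctions

> **Algorithm 1: Dynamics for First-price Auctions.** Use rounded auctions and start with $t=0$. While some unsatisfied buyer has $t_i<1$, let any such buyer raise, with permitted maximum $1$.

**Theorem 4.** In a first-price market where each buyer uses any method of her own, Algorithm 1 stops at a $\delta$-approximate equilibrium after $O(n^2mL^2/\delta^2)$ raises.

**Proof.** Another buyer's raise can only reduce $i$'s chance of winning with a given bid, and it does not change what she pays when she wins. Hence $\hat s_i\le(1-\delta/2)B_i$ throughout, and (1) gives (b). The stopping rule gives (c). Each buyer makes at most one raise that is not full, so Lemma 3 gives the bound. ∎

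The theorem counts updates because Definition 1 does not require a method to be computable.

## 4 Budget Management in Second-price Auctions

We first prove hardness for every method except capping, and then turn to capping.

### 4.1 Complexity of Finding Approximate Equilibria without Capping

**Theorem 5.** Fix a method that is not capping. There is a constant $\delta>0$, depending on the method, such that it is PPAD-hard to find the controls of a $\delta$-approximate equilibrium in a second-price market where all buyers use that method. This holds even when each good has at most three positive nominal bids.

We reduce from threshold games. Such a game is a directed graph, in which $N_i$ denotes the in-neighbors of node $i$. An $\epsilon_0$-approximate equilibrium assigns $x_i\in[0,1]$ to each node so that
$$\sum_{j\in N_i}x_j>\tfrac12+\epsilon_0\ \Rightarrow\ x_i\le\epsilon_0,\qquad \sum_{j\in N_i}x_j<\tfrac12-\epsilon_0\ \Rightarrow\ x_i\ge1-\epsilon_0.$$

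**Theorem 6 (Papadimitriou and Peng 2021).** For some constant $\epsilon_0\in(0,1)$, finding an $\epsilon_0$-approximate equilibrium of a threshold game is PPAD-hard, even with in-degrees and out-degrees at most three.

Fix a rational $\epsilon\in(0,\epsilon_0/4]$. We begin with an informal description of the two obstacles to simulating a cycle of the graph.

The first concerns bid levels. A capped buyer is insensitive to movements of bids above her cap, and she moves only bids at her cap. Influence therefore never travels to a lower level. We show that every other method lets a buyer sense a change at a high level and respond at a lower one.

The second concerns budgets. The easy way to make influence one-directional is to give the receiver a much smaller budget than the sender. Budgets cannot decrease all the way around a cycle, so we need an *amplifier*, through which a small buyer controls an arbitrarily large one.

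The following lemma deals with the first obstacle.

**Lemma 7.** If a method is not capping, there are a control $t^\circ$ and positive rationals $\kappa$, $b^+$, $b^-$ and $z_0<z_5<\min\{b^+,b^-\}$ such that
$$\Pr[X(b^+,t^\circ)>z_5]\ge\kappa,\qquad \Pr[X(b^-,t^\circ)\le z_0]\ge\kappa.$$

**Proof.** Let $c(t)=\sup_b\operatorname{ess\,sup}X(b,t)$. Then $X(b,t)\le\min\{b,c(t)\}$ almost surely. Since the method is not capping, the inequality is strict with positive probability for some $b^-$ and $t^\circ$. Choose rationals $0<z_0<z_5<\min\{b^-,c(t^\circ)\}$ with $\Pr[X(b^-,t^\circ)\le z_0]>0$. By the definition of $c(t^\circ)$, some $b^+$ has $\Pr[X(b^+,t^\circ)>z_5]>0$. This also forces $b^+>z_5$. ∎

Fix rationals $z_0<z_1<z_2<z_3<z_4<z_5$, and put $b^*=b^++1$.

**Removing ties and approximation errors.** For a buyer $u$, let $X_j$ be her bid on good $j$ and $Y_j$ the highest competing bid. Define
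$$s_u^-=\sum_jd_j\,\mathbb E\big[Y_j\mathbf 1\{Y_j<X_j\}\big],\qquad s_u^+=\sum_jd_j\,\mathbb E\big[Y_j\mathbf 1\{Y_j\le X_j\}\big].$$
Controls are *admissible for $u$* if $s_u^-\le B_u$, and $s_u^+<B_u$ implies $t_u=1$.

**Lemma 8.** Fix a buyer $u$, her goods, and the other bidders on them. Suppose their controls $t^k$ come from $\delta_k$-approximate equilibria, with $\delta_k\to0$ and $t^k\to t$. Then $t$ is admissible for $u$.

**Proof.** Fix $\eta\in(0,1)$. Once $\delta_k\le\eta$, condition (a) gives
$$\sum_jd_j\,\mathbb E\big[Y_j\mathbf 1\{Y_j<(1-\eta)X_j\}\big]\le s_u\le\sum_jd_j\,\mathbb E\big[Y_j\mathbf 1\{(1-\eta)Y_j\le X_j\}\big].$$
Both integrands are bounded. The left one is lower semicontinuous and the right one is upper semicontinuous. By independence, the bids on each good converge jointly in distribution. Applying the portmanteau theorem and then letting $\eta\to0$ gives
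$$s_u^-(t)\le\liminf_k s_u\le\limsup_k s_u\le s_u^+(t).$$
Condition (b) now gives $s_u^-(t)\le B_u$. If $t_u<1$, condition (c) gives $s_u^+(t)\ge B_u$. ∎

We analyze our gadgets at controls that are admissible for their buyers. From now on in the reduction, lower bounds on payments refer to $s^-$ and upper bounds refer to $s^+$. On a good of weight $w$, a buyer pays at most $w$ times her nominal bid, and at most $w\,\mathbb E[Y]$. Unspecified nominal bids are zero.

To give a good a *reserve* $r$, we add a new buyer with nominal bid $r$ on that good alone and a budget she cannot exhaust. Admissibility forces her to bid $r$.

**Lemma 9 (Blocking).** Consider a good of weight $w$ with reserve $r>0$ and two further bidders $v,u$, whose nominal bids are $b>a>r$ respectively. Let $X_v,X_u$ be their bids on it.

1. If $t_v=1$ and $u$ pays less than $B_u$ on her other goods, then $t_u=1$.
2. If $\Pr[X_v\le r]\ge q>0$, then $\Pr[X_u>r]\le B_u/(wrq)$.
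3. Buyer $v$ pays at most $wa$ on this good.

**Proof.** In (1), $u$ pays nothing on this good, so $s_u^+<B_u$. In (2), independence gives $B_u\ge s_u^-\ge wrq\Pr[X_u>r]$. In (3), no competing bid exceeds $a$. ∎

For rationals $z_0\le r<a\le z_5$, a *wire of type $(r,a)$* is a buyer $u$ whose positive nominal bids all equal $a$. She is *on* if $t_u=1$ and *off* if $\Pr[X(a,t_u)>r]\le\epsilon$.

**Lemma 10 (Amplifier).** There are types $(r,a)$ and $(r',a')$ such that, for every $K$, there is a finite gadget with the following properties. It has rational data, at most three bidders per good, an input wire $u$ of type $(r,a)$, and an output wire $u'$ of type $(r',a')$, with $B_{u'}\ge KB_u$.

Allow $u$ and $u'$ to bid also on goods outside the gadget, provided that $u'$ pays less than $B_{u'}$ there. At any controls admissible for the gadget's buyers:

1. $u$ pays less than $B_u$ on the gadget's goods;
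2. if $u$ is on then $u'$ is on, and if $u$ is off then $u'$ is off.

This lemma is the heart of the reduction, and we prove it in Appendix A.1. It is essential that the two types do not depend on $K$.

**The construction.** Put
$$h=a'-r',\quad q_0=\frac{\epsilon h}{3a'},\quad w_1=\frac{\epsilon h}{2b^+},\quad B_D=\frac{w_1z_5q_0\kappa}{2},\quad w_2=\frac{B_D}{2z_5}.$$
The gadget of node $i$ has the following buyers:

- A *comparator* $C_i$, with budget $|N_i|r'+h/2$.
- A *descender* $D_i$, with budget $B_D$.
- The buyers of an amplifier with input $u_i$ and output $u_i'$. We scale its weights and budgets so that $B_{u_i}=\epsilon w_2r\kappa$, and choose $K$ so that $B_{u_i'}>3a'$.

Besides the amplifier's goods, the gadget contains the following goods and their reserve buyers.

| Good | Weight | Reserve | Nominal bids |
|---|---|---|---|
| Input good, one per $j\in N_i$ | $1$ | $r'$ | $C_i$ bids $b^*$; $u_j'$ bids $a'$ |
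| High good | $w_1$ | $z_5$ | $C_i$ bids $b^*$; $D_i$ bids $b^+$ |
| Low good | $w_2$ | $r$ | $D_i$ bids $b^-$; $u_i$ bids $a$ |

These constants depend only on the method, so the market can be built in polynomial time. Define
$$x_i=\mathbb E\big[(X(a',t_{u_i'})-r')^+\big]/h\in[0,1].$$
If $u_i'$ is on then $x_i=1$, and if she is off then $x_i\le\epsilon$.

**Lemma 11.** Suppose the controls are admissible for all buyers in the gadget of $i$. If $\sum_{j\in N_i}x_j\le\frac12-\epsilon$, then $x_i=1$. If $\sum_{j\in N_i}x_j\ge\frac12+\epsilon$, then $x_i\le\epsilon$.

**Proof.** Outside her amplifier, $u_i'$ bids on at most three goods and pays at most $3a'<B_{u_i'}$. So Lemma 10 applies. The expected competing bids faced by $C_i$ on her input goods sum to
$$P=|N_i|r'+h\sum_{j\in N_i}x_j\le3a'.$$

In the first case, $C_i$ pays at most $P+w_1b^+\le B_{C_i}-\epsilon h/2$, so her control is $1$. The descender pays at most $w_2a<B_D$ on the low good, so Lemma 9(1), applied to the high good, gives $t_{D_i}=1$. By Lemma 10(1) and Lemma 9(1), applied to the low good, $u_i$ is on. Hence $u_i'$ is on.

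In the second case, $P\ge B_{C_i}+\epsilon h$. The comparator pays at least $P\cdot\Pr[X(b^*,t_{C_i})>a']$, so
$$\Pr[X(b^*,t_{C_i})\le z_5]\ge\Pr[X(b^*,t_{C_i})\le a']\ge\epsilon h/P\ge q_0.$$
Lemma 9(2) on the high good gives $\Pr[X(b^+,t_{D_i})>z_5]\le\kappa/2$. By Lemma 7 and monotonicity, $t_{D_i}<t^\circ$, and therefore $\Pr[X(b^-,t_{D_i})\le r]\ge\kappa$. Lemma 9(2) on the low good shows that $u_i$ is off. Hence $u_i'$ is off. ∎

**Proof of Theorem 5.** We claim that for some $\delta>0$, independent of the graph, every $\delta$-approximate equilibrium satisfies, at every node,
$$\sum_{j\in N_i}x_j\le\tfrac12-\epsilon\ \Rightarrow\ x_i>1-2\epsilon,\qquad \sum_{j\in N_i}x_j\ge\tfrac12+\epsilon\ \Rightarrow\ x_i<2\epsilon. \tag{2}$$
These quantities, and the bounds on payments in Lemma 8, involve only the buyers of one gadget and those who share a good with them. Degrees are bounded, so up to renaming there are finitely many such neighborhoods.

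If the claim failed, one neighborhood would violate the same implication in (2) along a sequence $\delta_k\to0$. Pass to a subsequence on which its controls converge. By Lemma 8, the limit is admissible for the gadget's buyers. Each $x_j$ is continuous in the controls, so the limit contradicts Lemma 11. This proves the claim.

Finally, $x_i$ is a fixed continuous function of one control. A fixed finite table therefore yields a rational $x_i'\in[0,1]$ with $|x_i'-x_i|\le\epsilon$. Each sum in (2) changes by at most $3\epsilon$. Since $4\epsilon\le\epsilon_0$, the vector $x'$ is an $\epsilon_0$-approximate equilibrium of the threshold game. ∎

*Remark.* Independence across buyers is needed. Suppose all buyers share one uniform $U\in[0,1]$, buyer $i$ participates when $U\le t_i$, and ties are broken lexicographically. Then her payment depends on $t_k$ only through $\min\{t_k,t_i\}$. An equilibrium is found by raising all controls together and stopping each one when its budget runs out.

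### 4.2 An Algorithm for Exact Capping Equilibria

We raise a common clock $c$ and fix the caps in increasing order. The algorithm maintains a set $A$ of active buyers, their residual budgets $R_i$, and a collection of unsold *pieces* of goods. Each piece $e$ has a weight $d_e$ and a set $C_e\subseteq A$ of *contenders*. For $S\subseteq A$, define
$$\operatorname{slack}(S)=\sum_{i\in S}R_i-c\sum_{e:\,C_e\subseteq S}d_e.$$
By the max-flow min-cut theorem, all slacks are nonnegative exactly when the pieces can be divided among their contenders at price $c$ within the residual budgets.

> **Algorithm 2: Ascending Caps.** Start with $c=0$, $A=[n]$ and $R_i=B_i$. Each good is one piece, with all buyers as contenders. While a piece is unsold, perform the first applicable step.
>
> 1. **Sell.** If a piece has one contender, sell it to her at price $c$ and reduce her residual budget.
> 2. **Freeze.** If a nonempty $S\subseteq A$ has zero slack, give its members cap $c$. Divide the pieces with $C_e\subseteq S$ among their contenders at price $c$, so that each $i\in S$ spends $R_i$. Delete $S$ from $A$ and from all contender sets.
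> 3. **Withdraw.** If a piece of good $j$ has a contender $i$ with $b_{ij}=c$, delete $i$ from as much of the piece as possible while keeping all slacks nonnegative. Split the piece if necessary.
> 4. **Advance.** Increase $c$ until step 2 or step 3 applies.
>
> At the end, give every active buyer cap $\infty$.

**Theorem 12.** For every second-price market in which all buyers use capping, Algorithm 2 computes an exact equilibrium in polynomial time. Its allocation and finite caps are rational.

**Proof.** *The slacks stay nonnegative.* Selling leaves them unchanged, and steps 3 and 4 preserve nonnegativity by definition. In a freeze, the required division exists by the flow condition, and it exhausts the budgets of $S$ because $\operatorname{slack}(S)=0$. Afterwards, the slack of any $T\subseteq A\setminus S$ equals the old slack of $T\cup S$. It follows that budgets are respected, and that every buyer with a finite cap exhausts hers.

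*The sales follow the auction rules.* Consider buyer $i$'s final bid $\min\{b_{ij},c_i\}$. It is at least the clock while she is a contender for a piece of $j$. If she is deleted from that piece, it equals the clock at her deletion.

A piece sold in step 1 lost its last other contender at the current clock, because step 1 takes priority over step 4. So its buyer has a highest bid, and the second-highest bid is $c$. A piece sold in step 2 has at least two contenders. They all bid exactly $c$, and nobody bids more. Thus the output is an equilibrium.

*The number of steps is polynomial.* There are at most $n$ freezes. A withdrawal that splits a piece creates a set with zero slack, so it is followed, after any sales, by a freeze. Hence there are at most $m+n$ pieces in all, each undergoing at most $n$ withdrawals. Each advance is followed by a freeze or a withdrawal. This gives $O(n(m+n))$ steps. Steps 2 and 3 reduce to flow and minimum-cut computations. Step 4 requires the largest $c$ for which the flow is feasible, which is a linear program.

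*The numbers stay short.* Rescale so that all inputs are integers. We maintain a common denominator $Q$ for $c$, the $R_i$ and the amounts $cd_e$. Steps 1–3 preserve it.

When step 4 applies, every unsold piece of good $j$ has contender set $\{i\in A:b_{ij}>c\}$, which has at least two members. These buyers are still active and have never been deleted from any piece of $j$. So no part of $j$ has been sold, and we may merge its pieces into one piece of integer weight.

The new clock value is then either a nominal bid, or a sum of residual budgets divided by an integer at most $\sum_jd_j$. The second case leads to a freeze, so it occurs at most $n$ times. Therefore $Q\le(\sum_jd_j)^n$. ∎

The same bottom-up structure gives uniqueness, which we prove in Appendix A.2.

**Theorem 13.** Fix the weights and nominal bids of a second-price market, and suppose the positive nominal bids are pairwise distinct. For all budget vectors outside a finite union of hyperplanes, all exact capping equilibria have the same caps.

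### 4.3 Dynamics for Approximate Capping Equilibria

Algorithm 2 uses global information. We now show that the raises of Algorithm 1 suffice, provided that buyers respect a slowly rising ceiling.

> **Algorithm 3: Dynamics for Second-price Capping.** Use rounded auctions. Let $k_0$ be the largest integer with $\rho^{k_0}\le\min_iB_i/4$, and start all caps at $\rho^{k_0}$.
>
> In phase $k=k_0,k_0+1,\dots$, let unsatisfied buyers with caps below $\rho^k$ raise, in any order and with permitted maximum $\rho^k$, until none remain.
>
> Stop after the first phase with $\rho^k\ge\bar b$, and replace caps equal to $\rho^k$ by $\infty$.

**Theorem 14.** In a second-price market where all buyers use capping, Algorithm 3 stops at a $\delta$-approximate equilibrium after $O(n^2mL^2/\delta^2)$ raises.

**Proof.** There are $O(nL/\delta)$ phases, and each buyer makes at most one non-full raise per phase. Lemma 3 bounds the remaining raises. The final replacement changes no bid, and every buyer with a finite cap is then satisfied. It remains to verify the budgets.

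We claim that any buyer who raises after phase $k$ had cap at least $\rho^{k-n}$ at the end of phase $k$. At that time, one of the $n+1$ open intervals $(\rho^\ell,\rho^{\ell+1})$ with $k-n-1\le\ell\le k-1$ contains no cap. The buyers below this gap are below the ceiling, so they are satisfied. A raise by a buyer above the gap changes only bids that are already at least $\rho^{\ell+1}$. The lower buyers cannot win those goods, even after rounding. By induction they stay satisfied and never move again, which proves the claim.

A buyer who never raises pays at most $\rho^{k_0+1}\le B_i$. Otherwise, suppose her last raise is in phase $k+1$. Just after it, $\hat s_i\le(1-\delta/2)B_i$, and her rounded bids are at most $\rho^{k+1}$. By the claim, every bid that changes later is already at least $\rho^{k-n}$.

Couple the roundings at that moment and at termination monotonically. If she wins a good at termination, she also won it earlier. If its price has changed, the old price was at least $\rho^{k-n}$ and the new one is at most $\rho^{k+1}$. With (1), this gives
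$$s_i\le\rho^{n+2}(1-\delta/2)B_i\le e^{\delta/2}(1-\delta/2)B_i\le B_i.\qquad∎$$

## 5 Price of Anarchy

Let $y_{ij}$ be the probability that good $j$ goes to buyer $i$. The liquid welfare of $y$ (Dobzinski and Paes Leme 2014), measured in nominal bids, is
$$\mathrm{LW}(y)=\sum_i\min\Big\{B_i,\sum_jd_jb_{ij}y_{ij}\Big\}.$$
The argument used for pacing by Balseiro, Kroer and Kumar (2023) and for throttling by Chen, Kroer and Kumar (2021) applies to every method.

**Theorem 15.** For any methods and either auction format, the allocation $y$ of an exact equilibrium satisfies $\mathrm{LW}(y^*)\le2\,\mathrm{LW}(y)$ for every allocation $y^*$.

**Proof.** Let $V_i=\sum_jd_jb_{ij}y_{ij}$, and let $p_j$ be the expected price of good $j$. Since $s_i\le\min\{B_i,V_i\}$, the revenue $\sum_jd_jp_j$ is at most $\mathrm{LW}(y)$.

A buyer with $V_i\ge B_i$ already makes her largest possible contribution. Any other buyer has $t_i=1$, so the price is at least $b_{ij}$ whenever she loses $j$. Hence $b_{ij}\le b_{ij}y_{ij}+p_j$, and her contribution under $y^*$ is at most $V_i+\sum_jd_jp_jy^*_{ij}$. Summing gives $\mathrm{LW}(y^*)\le\mathrm{LW}(y)+\sum_jd_jp_j$. ∎

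## 6 Conclusion and Future Work

Pacing and throttling share their computational behavior with almost the whole class of Definition 1. Every method in it has convergent first-price dynamics, and every method except capping is PPAD-hard in second-price auctions.

Several questions remain. Our hardness constant comes from a compactness argument, and it would be useful to relate it quantitatively to a method's distance from capping. We also do not classify methods that use several free controls, or that transform a bid using the buyer's other bids or her competitors' bids. Finally, one can ask which forms of correlation between buyers, beyond a single shared coin, restore tractability.

## A Appendix: Missing Proofs

### A.1 Proof of Lemma 10

A small buyer can influence a large one by setting her price. The danger is that the large buyer sometimes bids low, so that the small buyer wins and pays. We distinguish two cases according to how often this happens, relative to the drop in the large buyer's mean bid.

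Let $J=\mathbb Q\cap[z_2,z_3]$ and $\Delta(b,t)=b-\mathbb E[X(b,t)]$. Exactly one of the following holds.

- **Thin tails.** For every $\iota>0$, some $b\in J$ and $t$ satisfy $\Pr[X(b,t)\le z_1]<\iota\,\Delta(b,t)$.
- **Thick tails.** For some $\iota>0$, all $b\in J$ and $t$ satisfy $\Pr[X(b,t)\le z_1]\ge\iota\,\Delta(b,t)$.

Pacing has thin tails and throttling has thick tails. In both constructions, each buyer $v$ has only one positive nominal bid value, and we write $X_v$ for her random bid.

#### Thin tails

The input type is $(z_0,z_1)$ and the output type is $(z_4,z_5)$. The input will move the mean bid of a buyer $v$, who rarely bids low enough to lose to her. A second buyer $v'$ detects this movement.

Put $g=z_1-z_0$ and take a positive rational $\iota\le g/(8z_5^2)$. Choose $b\in J$, a control $t_1$ and a rational $\Delta$ with
$$0<\Delta\le\Delta(b,t_1),\qquad\Pr[X(b,t_1)\le z_1]<\iota\Delta.$$
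In particular $t_1<1$. Set $W=g/\Delta$, $w=g/(32z_5)$ and $q=\Delta/(16z_5)$. Choose an integer $N$ with $Wb/N\le g/16$.

The buyers $u,v,v',u'$ have nominal bids $z_1,b,b^*,z_5$ respectively, and budgets
$$B_u=2z_1\iota\Delta,\quad B_v=Wb+z_0+\frac g2,\quad B_{v'}=\frac W2(b+z_4)-\frac g{16},\quad B_{u'}=\epsilon wz_4q.$$

| Good | Weight | Reserve | Bidders |
|---|---|---|---|
| $G_1$ | $1$ | $z_0$ | $u,v$ |
| $M_k$, $k=1,\dots,N$ | $W/k$ | $kb/N$ | $v$ |
| $G_2$ | $W/2$ | none | $v,v'$ |
| $G_3$ | $W/2$ | $z_4$ | $v'$ |
| $G_4$ | $w$ | $z_4$ | $v',u'$ |

The ratio $B_{u'}/B_u$ is a fixed positive constant divided by $\iota$, so it exceeds $K$ when $\iota$ is small.

Write $\Delta_v=\Delta(b,t_v)$. Each good $M_k$ costs $Wb/N$ when won. Hence $v$'s total payment on these goods lies between $W(b-\Delta_v)-g/16$ and $W(b-\Delta_v)$.

*Backward payments.* By Lemma 9(3), $v'$ pays at most $g/32$ on $G_4$. Thus
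$$s_{v'}^+\le\frac W2\big(b-\Delta_v+z_4\Pr[X_{v'}\ge z_4]\big)+\frac g{32}. \tag{3}$$
If $t_{v'}<1$, admissibility and (3) give $(W/2)z_4\Pr[X_{v'}<z_4]\le g/8$. The same bound is trivial if $t_{v'}=1$. Since $b<z_4$, buyer $v$ pays at most $g/8$ on $G_2$. Therefore
$$s_v^+\le W(b-\Delta_v)+\mathbb E[\max\{X_u,z_0\}]+\frac g8. \tag{4}$$
If $t_v\le t_1$, then $W\Delta_v\ge g$, and (4) gives $s_v^+\le Wb+z_0+g/8<B_v$. This forces $t_v=1$, a contradiction. So $t_v>t_1$ and $\Pr[X_v\le z_1]<\iota\Delta$. Buyer $u$ therefore pays at most $z_1\iota\Delta<B_u$, which is property 1.

*The input is off.* Since $\epsilon\le1/4$, (4) gives $s_v^+\le Wb+z_0+3g/8<B_v$. Hence $t_v=1$. Then $v'$ pays at least $(W/2)(b+z_4)\Pr[X_{v'}>z_4]$, so her budget gives
$$\Pr[X_{v'}\le z_4]\ge\frac{g/16}{Wz_5}=q.$$
By Lemma 9(2), $u'$ is off.

*The input is on.* Buyer $v$ pays at least $W(b-\Delta_v)-g/16+z_1(1-\iota\Delta)$. Since $z_1\iota\Delta\le g/8$, her budget gives $W\Delta_v\ge g/4$. By (3),
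$$s_{v'}^+\le\frac W2(b+z_4)-\frac{3g}{32}<B_{v'}.$$
So $t_{v'}=1$, and $u'$ is on by Lemma 9(1).

#### Thick tails

Here the backward payments are comparable to the signal. We instead use the fact that a reserve hides a fixed fraction of any drop in the mean bid. This yields an inverter whose output budget is slightly larger than its input budget, and we chain many inverters.

Decrease $\iota$ so that it is rational and $\gamma=\iota(z_2-z_1)\le1/2$. For $a\in J$ and $z_2\le r<a$, define
$$\Delta_r(a,t)=a-\mathbb E[\max\{X(a,t),r\}]=\int_r^a\Pr[X(a,t)\le z]\,dz.$$
Since $\Delta(a,t)$ is the same integral over $[0,a]$, thick tails give
$$\Delta(a,t)-\Delta_r(a,t)\ge(z_2-z_1)\Pr[X(a,t)\le z_1]\ge\gamma\,\Delta(a,t). \tag{5}$$
Put $\eta=\gamma/20$, $\beta=1-\gamma/2$ and $\lambda=1/(1-\gamma/4)>1$. Using $(1+\eta)^2\le(1+4\eta)(1-\eta)$, we have
$$\lambda\beta(1+\eta)^2<1-\eta,\qquad\beta(1-\eta)>1-\gamma. \tag{6}$$

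*Choosing the levels.* Let $b=z_3$ and $z'=(z_2+z_3)/2$. Markov's inequality and thick tails give
$$\Pr[X(b,t)\le z']\le\frac{\Delta(b,t)}{b-z'}\le M\Pr[X(b,t)\le z_1],\qquad M=\frac1{\iota(b-z')}. \tag{7}$$
Fix a finite family of more than $M/\eta$ disjoint intervals $(r,a]\subseteq[z_2,z']$, with rational endpoints and $r<a\le(1+\eta)r$. By (7), whenever $\Delta(b,t)>0$, one of these intervals satisfies
$$\Pr[X(b,t)\le a]<(1+\eta)\Pr[X(b,t)\le r].$$
The function $\Delta(b,\cdot)$ moves continuously from $b$ to $0$. So one interval has this property for controls with arbitrarily small positive $\Delta(b,t)$. Fix that interval and put $\sigma=\eta(a-r)/2$. By the first inequality in (7), there are $t_1<1$ and a rational $q$ such that
$$0<q\le\frac{\eta\sigma}{4a},\qquad\Pr[X(b,t_1)\le r]\ge q,\qquad\Pr[X(b,t_1)\le a]\le(1+\eta)q. \tag{8}$$
None of these choices depends on $K$. The input type is $(r,a)$ and the output type is $(z_1,z_2)$.

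*The gadget.* Take an even integer $H\ge2$. There are buyers $u=u_0,u_1,\dots,u_H$ with nominal bid $a$, and $v_1,\dots,v_H$ with nominal bid $b$. Their budgets are
$$B_{u_k}=\lambda^k(1-\eta)rq,\qquad B_{v_k}=\lambda^k(\beta a+a-\sigma).$$
Put $w=B_{u_H}/(2z_2)$. The output $u'$ has nominal bid $z_2$ and budget $\epsilon wz_1\iota\sigma/2$.

| Good | Weight | Reserve | Bidders |
|---|---|---|---|
| $E_k$, $k=1,\dots,H$ | $\lambda^k\beta$ | none | $u_{k-1},v_k$ |
| $F_k$, $k=1,\dots,H$ | $\lambda^k$ | $r$ | $v_k,u_k$ |
| $G$ | $w$ | $z_1$ | $u_H,u'$ |

The ratio $B_{u'}/B_u$ is a fixed positive constant times $\lambda^H$, so it exceeds $K$ when $H$ is large.

Write $\Delta(u_k)$ and $\Delta_r(u_k)$ for the two deficits at $u_k$'s control. Bounding $v_k$'s payment by the expected competing bids gives
$$s_{v_k}^+\le\lambda^k\big(\beta(a-\Delta(u_{k-1}))+a-\Delta_r(u_k)\big). \tag{9}$$

*Backward payments.* Suppose $t_{v_k}\le t_1$. By (8) and Lemma 9(2) on $F_k$, we have $\Pr[X_{u_k}\le r]\ge\eta$. Thus $\Delta_r(u_k)\ge2\sigma$, and (9) forces $t_{v_k}=1$, a contradiction. So $t_{v_k}>t_1$, and
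$$\Pr[X_{v_k}\le a]\le(1+\eta)q. \tag{10}$$
By (6), the payment of $u_{k-1}$ on $E_k$ is therefore at most
$$\lambda^k\beta a(1+\eta)q\le\lambda^k\beta(1+\eta)^2rq<B_{u_{k-1}}.$$
For $k=1$, this is property 1. Also, $u_H$ pays at most $wz_2<B_{u_H}$ on $G$. Hence every $u_k$ with $k\ge1$ pays less than her budget outside $F_k$.

*Each stage inverts.* Call $u_k$ *weak* if $\Delta_r(u_k)\ge(1-\eta)\sigma$.

Suppose $u_{k-1}$ is on. By (10), buyer $v_k$ pays at least
$$\lambda^k(1-2q)\big(\beta a+a-\Delta_r(u_k)\big)\ge\lambda^k\big(\beta a+a-\Delta_r(u_k)-4aq\big).$$
Her budget and (8) give $\Delta_r(u_k)\ge\sigma-4aq\ge(1-\eta)\sigma$. So $u_k$ is weak.

Suppose instead that $u_{k-1}$ is weak. By (5) and (6),
$$\beta\,\Delta(u_{k-1})\ge\frac{\beta(1-\eta)\sigma}{1-\gamma}>\sigma.$$
Then (9) forces $t_{v_k}=1$, and $u_k$ is on by Lemma 9(1).

*The output.* If $u$ is on, then $u_H$ is on because $H$ is even. Lemma 9(1) on $G$ shows that $u'$ is on.

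If $u$ is off, then $\Delta_r(u)\ge(1-\epsilon)(a-r)\ge\sigma$. So $u$ is weak, and hence $u_H$ is weak. Thick tails give
$$\Pr[X_{u_H}\le z_1]\ge\iota\,\Delta(u_H)\ge\iota\sigma/2.$$
Lemma 9(2) on $G$ shows that $u'$ is off. ∎

### A.2 Proof of Theorem 13

Take two exact equilibria. All caps are positive, since a buyer with cap zero spends nothing. Call $c>0$ a *level* if it is a nominal bid or a finite cap in either equilibrium. There are at most $nm+2n$ levels, and every positive price is a level.

We process the levels in increasing order. On reaching level $c$, we assume inductively that:

- the same set $F$ of buyers has caps below $c$ in both equilibria, with the same caps;
- each $i\notin F$ pays the same amount in both equilibria for goods priced below $c$;
- this amount is an affine function of the budgets of $F$, drawn from a finite list that does not depend on the budgets.

For $i\notin F$, let $R_i$ be $B_i$ minus this amount, and write $R(T)=\sum_{i\in T}R_i$. Any equation that sets a fixed nonzero linear combination of the $R_i$ equal to a constant defines a hyperplane of budget vectors. We exclude each such hyperplane that arises. Only finitely many can arise, because the number of levels is bounded.

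Let $C_j$ be the set of buyers who bid at least $c$ on good $j$. It is the same in both equilibria. The goods priced at least $c$ are those with $|C_j|\ge2$, and we consider only these. Let $w(T)$ be the total weight of those with $C_j\subseteq T$.

Let $S$ and $S'$ be the sets of buyers with cap exactly $c$ in the first and second equilibrium. These buyers exhaust their budgets in the respective equilibrium.

*Case 1: $c$ is not a nominal bid.* In the first equilibrium, the members of $C_j\setminus S$ bid above $c$. Hence $R(S)=c\,w(S)$, and likewise $R(S')=c\,w(S')$.

Assume without loss of generality that $S\ne\emptyset$. Excluding the hyperplane $R(S)=0$, we have $w(S)>0$. If $S'$ were empty, then in the second equilibrium $S$ would win the goods counted by $w(S)$ at prices above $c$, and would overspend. So $S'$ is nonempty, and we may also assume $w(S')>0$.

Now $w(S')R(S)=w(S)R(S')$, which is an excluded hyperplane unless $S=S'$. A buyer $i\notin S$ pays $c$ exactly for the goods with $C_j\setminus S=\{i\}$, in both equilibria. Since $c=R(S)/w(S)$ is affine in the budgets of $F\cup S$, the induction continues.

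*Case 2: $c=b_{kj}$.* The pair $(k,j)$ is unique. The set $S$ wins each good other than $j$ entirely or not at all, as in Case 1. If $S$ is nonempty and the same holds for $j$, then $R(S)$ is $c$ times a sum of weights, which is an excluded hyperplane.

So a nonempty $S$ wins a fraction $0<\mu<1$ of $j$ at price $c$. This requires $C_j\setminus S=\{k\}$, and it gives
$$R(S)=c\big(w(S)+\mu d_j\big).$$
If $S'$ were empty, then in the second equilibrium $S$ would win all of $j$ and all goods counted by $w(S)$, at prices at least $c$, and would overspend. By symmetry, $S$ and $S'$ are both empty or both nonempty.

Suppose both are nonempty, and let $\mu'$ be the corresponding fraction for $S'$. In the second equilibrium, the buyers $C_j\setminus\{k\}\subseteq S$ win that fraction of $j$. The budgets of $S$ then give $\mu'\le\mu$, and by symmetry $\mu'=\mu$. Hence
$$R(S)-R(S')=c\big(w(S)-w(S')\big),$$
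which is an excluded hyperplane unless $S=S'$.

In either subcase $S=S'$. Buyers outside $S$ win the same whole goods at price $c$ in both equilibria. When $S$ is nonempty, buyer $k$ also pays $c(1-\mu)d_j$, which is affine in the budgets of $F\cup S$. This completes the induction, so all caps coincide. ∎
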